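# THE LEADING FINITE ELEMENT ERROR OF THE OBSTACLE PROBLEM ON UNIFORM MESHES AND THE SELECTION OF SUBGRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear finite elements for the obstacle problem with smooth, compatible data on uniform triangulations of a cube in dimension $d\ge2$. The maximum norm error is shown to be $O(h^2)$, with no logarithmic factor, no nondegeneracy condition and no assumption on the free boundary. We then identify the leading error term. Suppose that the strictly active set is closed, and that its singular boundary points and the free boundary points with rational normal are negligible. Then the nodal error divided by $h^2$ converges to the solution of an explicit variational inequality, which has a Signorini-type constraint on the weakly active set. If this limit problem is strictly complementary, the ordinary discrete subgradients of the reduced objective function converge strongly, and its contact set selects their limit. Examples show that this limit can differ from both standard subgradients, and that convergence can fail when rational normals are admitted.

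**Key words.** obstacle problem, finite elements, asymptotic error expansion, weakly active set, Signorini problem, generalized derivatives, optimal control

**AMS subject classifications.** 35R35, 49J40, 49J52, 65N15, 65N30

## 1. Introduction

Let $\Omega=(0,1)^d$ with $d\geq2$. Given a load $\zeta\in H^{-1}(\Omega)$ and an obstacle $\psi$, the obstacle problem reads

$$\text{(COP)}\qquad\text{Find }y\in K_\psi:\quad\langle-\Delta y-\zeta,z-y\rangle\ge0\quad\forall\,z\in K_\psi,$$

where $K_\psi=\{z\in H_0^1(\Omega)\mid z\ge\psi\}$. Write $y=S(\zeta)$. For a continuously differentiable function $J$ on $H_0^1(\Omega)\times H^{-1}(\Omega)$, optimal control of (COP) leads to the reduced objective function $\hat J(u)=J(S(u),u)$.

Let $A$, $I$ and $A_{\rm s}$ be the active, inactive and strictly active sets. A Clarke subgradient of $\hat J$ is obtained from a Dirichlet problem on any quasi-open set between $I$ and $\Omega\setminus A_{\rm s}$, see [27]. If the weakly active set $A\setminus A_{\rm s}$ has positive capacity, there are many such sets. Rauls-Ehlert and Ulbrich [28] approximate the subgradient belonging to $\Omega\setminus A_{\rm s}$. Under a nondegeneracy condition and geometric assumptions, they build special domains from the finite element solution $y_h$ and a bound for $\|y-y_h\|_{L^\infty(\Omega)}$. Their test problem has a weakly active circle.

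That test problem suggests a basic question. An optimization code usually solves the adjoint equation on the discrete inactive set. Does this ordinary discrete subgradient converge, and if so, to which subgradient? Error bounds alone cannot decide this, because discrete contact on the weakly active set depends on the sign of the error. One needs the leading error term itself.

We determine this term for smooth, compatible data (Assumption 2.1) on uniform meshes. Put $F=-\Delta\psi-\zeta$.

1. Without further assumptions, $\|y-y_h\|_{L^\infty(\Omega)}\le Ch^2$.
2. Under a geometric condition (Assumption 6.1), the nodal error divided by $h^2$ converges. Its limit $e$ solves a Poisson equation subject to the constraint $e\ge0$ on the weakly active set. At regular free boundary points with normal $\nu$ its boundary value is
$$e=-\frac F{24}\sum_{i=1}^d\nu_i^4.$$
3. If, in addition, this limit problem is strictly complementary, the discrete adjoint states converge strongly to the solution of the Dirichlet problem on $\Omega\setminus(A_{\rm s}\cup\Lambda)$. Here $\Lambda$ is the contact set of $e$.

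The geometric condition allows cusps, points with $F=0$, and weakly active sets with interior points. For analytic, nondegenerate data it holds whenever the strictly active set is closed with Lipschitz boundary. For such data in the plane, it also holds whenever the free boundary contains no segment with rational normal.

On general weakly acute meshes, the classical pointwise bound is $Ch^2|\log h|$, see [4, 24, 25]. Discrete free boundaries are estimated in [8]. Error expansions for linear problems on uniform meshes are well known [7]. For penalty approximations, weak limits of derivatives are generalized derivatives of $S$ by [1]. We know of no earlier result that identifies the leading finite element error of an elliptic obstacle problem for $d\geq2$, or the limit of the discrete subgradients at a point of nondifferentiability.

Several ideas are borrowed. The boundary layer profile of section 5 and its ladder height shift come from continuity corrections in optimal stopping [11, 19]. Section 4 uses the cancellation of even kernels on half-spaces [5], and it tracks a quadratic approximation across scales in the spirit of [2, 23]. Irrational normals play a related role in the homogenization of thin obstacles [20].

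Sections 2 and 3 collect facts on the continuous and discrete problems. Section 4 proves the pointwise bound. The error near the strictly active set is analyzed in section 5, and the limit problem is derived in section 6. Section 7 treats the adjoint spaces. The main theorem is stated in section 8, and two examples follow in section 9.

**Notation.** We write $(\cdot,\cdot)$ for the $L^2$ scalar product, $|E|$ for Lebesgue measure and $v_+=\max(v,0)$. The abbreviation q.e. means up to a set of capacity zero, and Sobolev functions are taken quasi-continuous. For quasi-open $O$, the space $H_0^1(O)$ consists of the functions in $H_0^1(\Omega)$ that vanish q.e. outside $O$. The fundamental solution of $-\Delta$ is $\Phi$. A unit vector is *rational* if it is a multiple of an integer vector, and *irrational* otherwise. Constants never depend on $h$.

## 2. Properties of the continuous problem

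The following assumption holds throughout.

**Assumption 2.1.** We have $\psi,\zeta\in C^\infty(\overline\Omega)$ and $\psi<0$ on $\partial\Omega$. The solution $y^0\in H_0^1(\Omega)$ of $-\Delta y^0=\zeta$ belongs to $C^4(\overline\Omega)$.

The last condition excludes corner singularities. It holds, for example, if $\zeta$ vanishes near $\partial\Omega$.

### 2.1. Regularity results

Set $w=y-\psi$, so that $A=\{w=0\}$ is a compact subset of $\Omega$. Odd reflection of $y-y^0$ shows that $y$ is of class $C^4$ near $\partial\Omega$, and $y\in C^{1,1}(\overline\Omega)$ by [14]. The multiplier $\xi=-\Delta y-\zeta$ satisfies

$$\xi=F\chi_A\ge0,\qquad\Delta w=F\chi_I .$$

Harnack's inequality gives, for $x\in A$ and small $r$,

$$\sup_{B_r(x)}w\le Cr^2\sup_{B_{2r}(x)}|F|.\tag{2.1}$$

A point $x\in\partial A$ with $F(x)>0$ is *regular* if $A$ has positive upper density at $x$, and *singular* otherwise. For smooth data the singular set can be very irregular, see [13]. We call $u\ge0$ a *local solution* if

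$$\Delta u=f\chi_{\{u>0\}}\text{ in }B_2,\qquad\tfrac12\le f\le2,\qquad|\nabla f|\le1,\qquad0\in\partial\{u>0\}.$$

The next lemma collects classical results, see [6, 9, 10, 18, 26].

**Lemma 2.2.** *The constants in parts 1 and 3 depend only on $d$.*

1. *Local solutions satisfy $\|u\|_{C^{1,1}(B_{3/2})}\le C$ and $\sup_{B_r}u\ge cr^2$ for $r\le 1$. Their free boundaries have measure zero.*
2. *A nonnegative solution of $\Delta u=\chi_{\{u>0\}}$ in $\mathbb R^d$ is convex. If its zero set has positive measure, its blow-up at every free boundary point has the form $\frac12(x\cdot\nu)_+^2$.*
3. *There are $\varepsilon_0,\alpha,c,C>0$ with the following property. If a local solution satisfies $\|f-1\|_{W^{1,\infty}}\le\varepsilon_0$ and $|u-\frac12(x\cdot\nu)_+^2|\le\varepsilon_0$ in $B_1$ for a unit vector $\nu$, then $\{u=0\}\cap B_c$ is a subgraph with $C^{1,\alpha}$ norm at most $C$.*
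4. *Near a regular point $x_0$, the set $\partial A$ is a smooth hypersurface, analytic if $F$ is analytic, and $w$ is smooth on $\overline I$. If $s$ is the signed distance to $\partial A$, positive in $I$, then $w=\frac12(F(x_0)+o(1))s_+^2$ as $x\to x_0$.*

### 2.2. Active sets and Clarke subgradients

The strictly active set $A_{\rm s}$ is the fine support of $\xi$, that is, the complement of the largest finely open $\xi$-null set. A function in $H_0^1(\Omega)$ vanishes $\xi$-a.e. if and only if it vanishes q.e. on $A_{\rm s}$. The same holds for every nonnegative measure in $H^{-1}(\Omega)$, see [31, App. A]. We also use the ordinary support and set

$$A_0=\operatorname{supp}\xi,\qquad D=\Omega\setminus A_0,\qquad W=A\setminus A_0 .$$

In $D$ we have $-\Delta y=\zeta$, so $y$ and $w$ are smooth there. At a regular point we define the *normal* by $\nu=\nabla s$. At a point of $W$ where $D^2w$ has rank one, we define it up to sign by $D^2w=F\,\nu\otimes\nu$.

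The following is a consequence of [27, Thm. 4.3].

**Theorem 2.3.** *Let $O$ be quasi-open with $I\subseteq O\subseteq\Omega\setminus A_{\rm s}$ q.e., and let $q_O\in H_0^1(O)$ solve*

$$(\nabla q_O,\nabla v)=\langle J_y(y,\zeta),v\rangle\quad\forall\,v\in H_0^1(O).$$

*Then $q_O+J_u(y,\zeta)$ is a Clarke subgradient of $\hat J$ at $\zeta$.*

## 3. Properties of the discrete problem

### 3.1. Formulation

Let $h=1/n$. Divide each cube of the grid $h\mathbb Z^d$ into its $d!$ Kuhn simplices, which share the diagonal in direction $(1,\dots,1)$. Let $\mathbb V_h^0\subseteq H_0^1(\Omega)$ be the space of continuous piecewise affine functions, and let $L_h$ be Lagrange interpolation. Grid functions are identified with their interpolants.

Fix $t\in\mathbb R$ and put $K_h=\{z_h\in\mathbb V_h^0\mid z_h\ge L_h\psi\}$. We consider

$$\text{(DOP)}\qquad\text{Find }y_h\in K_h:\quad(\nabla y_h,\nabla(z_h-y_h))\ge(\zeta+th^2,z_h-y_h)\quad\forall\,z_h\in K_h.$$

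The usual method is $t=0$. Other values describe the discrete solution operator in a window of width $h^2$ around $\zeta$.

Let $\phi_x$ be the hat function at an interior node $x$. Then $(\nabla v_h,\nabla\phi_x)=-h^d\Delta_hv_h(x)$, where $\Delta_h$ is the $(2d+1)$-point Laplacian. The function $\phi_x$ is the box spline of the $d$ coordinate directions and the diagonal. Hence

$$\zeta_h(x):=h^{-d}(\zeta+th^2,\phi_x)=\zeta(x)+th^2+\frac{h^2}{24}\Big(\Delta+\big(\textstyle\sum_i\partial_i\big)^2\Big)\zeta(x)+O(h^4).$$

At the interior nodes, (DOP) is equivalent to

$$w_h:=y_h-\psi\ge0,\qquad\xi_h:=-\Delta_hy_h-\zeta_h\ge0,\qquad w_h\xi_h=0 .$$

In particular, $\Delta_hw_h=F-\xi_h+O(h^2)$. The *rescaled error* $e_h=h^{-2}(y_h-L_hy)$ satisfies

$$e_h\ge-h^{-2}w,\qquad-\Delta_he_h=g_h+h^{-2}\xi_h,\qquad g_h:=h^{-2}(\zeta_h+\Delta_hy).\tag{3.1}$$

By Taylor expansion, $g_h$ converges locally uniformly in $D$ to

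$$g=t+\frac1{12}\sum_i\partial_i^4y+\frac1{24}\Big(\Delta+\big(\textstyle\sum_i\partial_i\big)^2\Big)\zeta .\tag{3.2}$$

Choose any set $N_h$ of interior nodes with $\{w_h>0\}\subseteq N_h\subseteq\{\xi_h=0\}$, and let $X_h=\operatorname{span}\{\phi_x\mid x\in N_h\}$. The discrete adjoint state is defined by

$$q_h\in X_h,\qquad(\nabla q_h,\nabla v_h)=\langle J_y(y_h,\zeta+th^2),v_h\rangle\quad\forall\,v_h\in X_h .\tag{3.3}$$

The ordinary discrete subgradient is $q_h+J_u(y_h,\zeta+th^2)$.

### 3.2. Auxiliary results

**Lemma 3.1.**

1. *Let $V\ge0$ be a function on $\mathbb Z^d$ with $V(j_0)>0$. Suppose $\Delta_1V(j)\ge c>0$ whenever $V(j)>0$ and $|j-j_0|<R$. Then $V(j)>cR^2/(2d)$ for some $j$ with $|j-j_0|<R+1$.*
2. *If $0\le v_h\le C$ and $\Delta_hv_h\ge-C$ at the nodes of an open set, then $(v_h)$ is bounded in $H^1_{\rm loc}$ of that set.*
3. *If $v_h\in\mathbb V_h^0$ converges to $v$ weakly (strongly) in $H_0^1(\Omega)$, then $L_h|v_h|\to|v|$ weakly (strongly). Moreover, $L_h(\theta v_h)-\theta v_h\to0$ in $H_0^1(\Omega)$ for smooth $\theta$.*

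*Proof.* For part 1, apply the maximum principle to $V-\frac c{2d}|j-j_0|^2$ on $\{V>0\}\cap B_R(j_0)$.

For part 2, note that $\Delta_h(v_h^2)-2v_h\Delta_hv_h$ is the sum of the squared difference quotients at a node. Multiply by a cutoff function and sum by parts.

For part 3, we have $\|L_h|v_h|-|v_h|\|_{L^2}\le Ch\|\nabla v_h\|_{L^2}$. The Dirichlet energy is a sum of squared differences along grid edges, so $\|\nabla L_h|v_h|\|_{L^2}\le\|\nabla v_h\|_{L^2}$. Since $\|\nabla|v|\|_{L^2}=\|\nabla v\|_{L^2}$, both convergence statements follow. The last assertion is the elementwise interpolation estimate. ∎

We need the expansion of the lattice Green's function, see [15] for $d=2$ and [30] for $d\ge3$. There is $G\colon\mathbb Z^d\to\mathbb R$ with $-\Delta_1G=\delta_0$ and

$$G(j)=\Phi(j)+K(j)+O(|j|^{-d-1}),\qquad K(z)=\frac{c_d}{|z|^d}\Big(\frac{\sum_iz_i^4}{|z|^4}-\frac3{d+2}\Big).\tag{3.4}$$

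The kernel $K$ is even and has mean zero on spheres about the origin. It therefore has mean zero on hemispheres too.

Let $m\ge0$ be the centered tensor product quadratic B-spline. For every $z$, the weights $m(z-j)$, $j\in\mathbb Z^d$, have total mass $1$, mean $z$ and covariance $\frac14\mathrm{Id}$. Define

$$\mathcal K(z)=\sum_jG(j)\,m(z-j)-\Phi(z).$$

Taylor expansion, (3.4) and the harmonicity of $\Phi$ give $\mathcal K=K+O(|z|^{-d-1})$ at infinity. Thus

$$-\Delta_1(\Phi+\mathcal K)=m,\qquad\mathcal E:=\mathcal K-K\chi_{\{|z|>1\}}\in L^1(\mathbb R^d).\tag{3.5}$$

We write $m_h=h^{-d}m(\cdot/h)$, and likewise $\mathcal K_h$ and $\mathcal E_h$.

## 4. An $L^\infty$-estimate without logarithm

### 4.1. Singular integrals over the active set

For a general bounded multiplier, $\mathcal K_h*\xi$ can grow like $|\log h|$. We show that the geometry of active sets prevents this. In the next two lemmas, $u$ is a local solution and $E=\{u=0\}$.

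**Lemma 4.1.** *For every $\varepsilon>0$ there are $r_0\in(0,1)$ and $C$, depending only on $d$ and $\varepsilon$, with the following property. If $0<r\le r_0$ and $|E\cap B_r|\ge\varepsilon r^d$, then some half-space $\mathbb H$ with $0\in\partial\mathbb H$ satisfies*

$$|(E\triangle\mathbb H)\cap B_\rho|\le C(\rho/r)^\alpha\rho^d\qquad(0<\rho\le r).$$

*Proof.* Otherwise there are counterexamples $u_k$ with radii $r_k\to0$ and constants $C=k$. By Lemma 2.2(1), a subsequence of $u_k(r_k\,\cdot)/(f_k(0)r_k^2)$ converges locally uniformly to an entire solution. The origin is a free boundary point of the limit, and its zero set has measure at least $\varepsilon$. By Lemma 2.2(2), Lemma 2.2(3) applies to the rescaled $u_k$ at one fixed scale for all large $k$. This gives the estimate with a constant independent of $k$, a contradiction. ∎

**Lemma 4.2.** *There is $C=C(d)$ such that*

$$\Big|\int_{E\cap\{a<|z|<b\}}K(z)\,\mathrm dz\Big|\le C\qquad(0<a<b\le1).$$

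*Proof.* Fix a small $\varepsilon=\varepsilon(d)$, specified below, and take $r_0$ from Lemma 4.1. Let $r_*$ be the largest $r\in[0,r_0]$ with $|E\cap B_r|\ge\varepsilon r^d$.

Radii above $\varepsilon r_0$ contribute a bounded amount. So do radii below $r_*$, by Lemma 4.1 and the cancellation of $K$ on hemispheres. It remains to prove

$$\int_{E\cap\{r_*<|z|<\varepsilon r_0\}}|z|^{-d}\,\mathrm dz\le C.\tag{4.1}$$

Let $\tau=f\chi_{E\cap B_1}$ and $P=u-\Phi*\tau$. Then $\Delta P=f$ in $B_1$, so $\|P\|_{C^{2,1/2}(B_{1/2})}\le C$. Define

$$\Pi(r)=D^2P(0)+\int_{|x|>r}D^2\Phi(x)\,\tau(x)\,\mathrm dx .$$

Its trace is $f(0)\ge\frac12$.

Let $z\in E$ with $r=|z|\in(r_*,\varepsilon r_0)$. We claim that

$$0=\nabla u(z)-\nabla u(0)=\Pi(r)z+O(\varepsilon^{1/d}r),\tag{4.2}$$

with a constant independent of $\varepsilon$. There are three contributions to the remainder.

- The Taylor remainder of $\nabla P$ is $O(r^{3/2})$, and $r\le\varepsilon$.
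- The part of $\tau$ in $B_{2r}$ is bounded by $2$ and has mass at most $C\varepsilon r^d$. The gradient of its potential is thus $O(\varepsilon^{1/d}r)$, and it contributes $O(\varepsilon r)$ to $\Pi(r)z$.
- The remainder from the rest of $\tau$ is at most
$$Cr^2\int_{|x|>2r}|x|^{-d-1}\tau\,\mathrm dx\le Cr^2\Big(\frac\varepsilon r+\frac1{r_0}\Big)\le C\varepsilon r.$$

This proves (4.2). Write $\hat z=z/|z|$ and choose $\varepsilon$ so that (4.2) gives $d\,|\Pi(r)\hat z|\le\frac14$. We have $D^2\Phi(z)=c|z|^{-d}(d\,\hat z\otimes\hat z-\mathrm{Id})$ with $c>0$. Hence, in the Frobenius norm and for a.e. $r\in(r_*,\varepsilon r_0)$,

$$\frac12\frac{\mathrm d}{\mathrm dr}|\Pi|^2=\frac c{r^d}\int_{E\cap\partial B_r}\big(\operatorname{tr}\Pi-d\,\hat z^T\Pi\hat z\big)f\,\mathrm d\mathcal H^{d-1}\ge\frac c{8r^d}\,\mathcal H^{d-1}(E\cap\partial B_r).$$

Integration bounds the left side of (4.1) by $C|\Pi(\varepsilon r_0)|^2\le C$. ∎

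**Lemma 4.3.** *The functions $z_h=\mathcal K_h*\xi$ are uniformly bounded on $\overline\Omega$. If $x_0\in\Omega$ and $F(x_0)=0$, then*

$$\sup_{B_\rho(x_0)}|z_h-z_h(x_0)|\to0\qquad\text{as }(\rho,h)\to0 .$$

*Proof.* Let $T_{a,b}$ denote convolution with $K\chi_{\{a<|z|<b\}}$. We first show that

$$|T_{a,b}\xi(x)|\le C\big(b+|F(x)|^{1/2}\big)\qquad(0<a<b\le1).\tag{4.3}$$

Since $F$ is Lipschitz, $T_{a,b}\xi(x)=F(x)\,T_{a,b}\chi_A(x)+O(b)$. We may assume $\eta=|F(x)|>0$. Put $\ell=c\min(\eta,1)$, where $c$ is small in terms of $\|\nabla F\|_\infty$ and $\operatorname{dist}(A,\partial\Omega)$. Radii above $\ell$ contribute at most $C(1+|\log\eta|)$ to $T_{a,b}\chi_A(x)$.

Radii below $\ell$ contribute nothing if $B_\ell(x)$ misses $\partial A$. The same is true if $F(x)<0$, because then $|A\cap B_\ell(x)|=0$.

In the remaining case, let $x'\in\partial A$ be nearest to $x$ and put $\delta=|x-x'|<\ell$. Radii below $\delta$ contribute nothing, and radii in $(\delta,2\delta)$ contribute $O(1)$. For radii in $(2\delta,\ell)$, moving the center from $x$ to $x'$ changes the integral by $O(1)$, since $|\nabla K(z)|\le C|z|^{-d-1}$. The function $w(x'+\ell\,\cdot)/(\eta\ell^2)$ is a local solution, so Lemma 4.2 bounds the integral centered at $x'$. This proves (4.3).

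For $h<b\le1$ we have

$$z_h=T_{h,b}\xi+T_{b,\infty}\xi+\mathcal E_h*\xi .$$

The middle term is continuous and independent of $h$. The last is bounded by $C|F(x)|+o(1)$, uniformly as $h\to0$. Taking $b=1$ gives the first assertion. For the second, choose $b$ small first, and then $\rho$ and $h$. ∎

### 4.2. The error estimate

**Theorem 4.4.** *Under Assumption 2.1, $\|e_h\|_{L^\infty(\Omega)}\le C$ and $\|y-y_h\|_{L^\infty(\Omega)}\le Ch^2$.*

*Proof.* The function $Y=y-\Phi*\xi$ lies in $C^4(\overline\Omega)$ and satisfies $-\Delta Y=\zeta$. Put $\bar\xi_h=m_h*\xi\ge0$. By (3.5), $-\Delta_h(\Phi*\xi+h^2z_h)=\bar\xi_h$. Therefore

$$-\Delta_h(e_h-z_h)=h^{-2}(\xi_h-\bar\xi_h)+O(1)\tag{4.4}$$

uniformly at the interior nodes.

At boundary nodes and at nodes with $\xi_h>0$ we have $e_h\le0$, so $e_h-z_h\le C$ by Lemma 4.3. At all other nodes, $-\Delta_h(e_h-z_h)\le C$. The maximum principle with the barrier $x_1(1-x_1)$ gives $e_h-z_h\le C$.

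A node with $\bar\xi_h>0$ lies within distance $Ch$ of $A$. There $e_h\ge-h^{-2}w\ge-C$ by (2.1). At all other interior nodes, $-\Delta_h(e_h-z_h)\ge-C$, and the lower bound follows in the same way.

Finally, $\|y-L_hy\|_{L^\infty(\Omega)}\le Ch^2$ because $y\in C^{1,1}(\overline\Omega)$. ∎

By an inverse estimate, the theorem also gives $y_h\to y$ in $H_0^1(\Omega)$.

## 5. The error near the strictly active set

### 5.1. The boundary layer profile

For a unit vector $\nu$ define

$$\mathcal Lv(s)=\sum_{i=1}^d\big(v(s+\nu_i)-2v(s)+v(s-\nu_i)\big),\qquad\kappa(\nu)=\frac1{24}\sum_{i=1}^d\nu_i^4 .$$

Consider the random walk started at $0$ whose $2d$ steps $\pm\nu_i$ are equally likely. Let $H\in(0,1]$ be its first strictly positive value. Let $R$ have the density $\mathbb P(H>r)/\mathbb EH$ on $(0,\infty)$, and put $\beta(\nu)=\mathbb ER$.

**Lemma 5.1.** *There is a continuous function $U\ge0$ on $\mathbb R$ with $\{U>0\}=(\beta,\infty)$ such that $\mathcal LU=1$ on $[\beta,\infty)$ and $\mathcal LU<1$ on $(-\infty,\beta)$. The difference $U(s)-\frac12s_+^2$ is bounded. If $\nu$ is irrational, it tends to $-\kappa(\nu)$ as $s\to\infty$.*

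*Proof.* Define

$$\delta_+v(s)=\frac{\mathbb Ev(s+H)-v(s)}{\mathbb EH},\qquad\delta_-v(s)=\frac{v(s)-\mathbb Ev(s-H)}{\mathbb EH}.$$

For locally Lipschitz $v$ we have $\delta_\pm v(s)=\mathbb Ev'(s\pm R)$. The walk is symmetric, so the Wiener–Hopf factorization [12, XII.3] states that $\mathcal L$ is a constant multiple of $\delta_+\delta_-$. Testing with $s^2$ shows $\mathcal L=\delta_+\delta_-$. Testing with $s^4$ at $s=0$ then gives

$$2\sum_i\nu_i^4=24\operatorname{Var}R .\tag{5.1}$$

With independent copies $H_k$ of $H$, set

$$U(s)=\mathbb EH\sum_{k\ge0}\mathbb E\,(s-\beta-H_1-\dots-H_k)_+ .$$

The series converges locally uniformly, and $U(s)>0$ exactly when $s>\beta$. Moreover $\delta_-U=(s-\beta)_+$. Hence $\mathcal LU(s)=\mathbb P(s+R>\beta)$, which proves the assertions on $\mathcal LU$.

Since $\delta_-(s^2/2)=s-\beta$, the function $v=U-s^2/2$ satisfies $v(s)=\mathbb Ev(s-H)$ for $s>\beta$. It equals $-s^2/2$ for $s\le\beta$. Stop the sequence $s-H_1-\dots-H_k$ when it first enters $(-\infty,\beta]$, and call its position $\beta-O_s$. Then

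$$v(s)=-\tfrac12\,\mathbb E(\beta-O_s)^2,\qquad0\le O_s\le1,$$

which gives boundedness.

Each nonzero $|\nu_i|$ is an atom of $H$. If $\nu$ is irrational, $H$ is therefore nonarithmetic. By the renewal theorem [12, XI], $O_s\to R$ in distribution as $s\to\infty$. Thus $v(s)\to-\frac12\operatorname{Var}R$, which equals $-\kappa(\nu)$ by (5.1). ∎

### 5.2. Regular points

**Lemma 5.2.** *Let $x_0$ be a regular point with irrational normal $\nu$, and let $\varepsilon>0$. There are $L,\rho>0$ such that the following holds for small $h$ and all nodes $x\in B_\rho(x_0)$.*

1. *If $s(x)\ge Lh$, then $|e_h(x)+F(x_0)\kappa(\nu)|\le\varepsilon$.*
2. *If $s(x)\ge(\beta(\nu)+\varepsilon)h$, then $w_h(x)>0$. If $s(x)\le(\beta(\nu)-\varepsilon)h$, then $\xi_h(x)>0$.*

*Proof.* Put $F_0=F(x_0)$. Let $x_h\to x_0$ be nodes with $s(x_h)/h\to s_0\in\mathbb R$. We claim that

$$h^{-2}w_h(x_h+hj)\to F_0\,U(s_0+\nu\cdot j)\qquad(j\in\mathbb Z^d).\tag{5.2}$$

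By Theorem 4.4 and Lemma 2.2(4), the left side converges along subsequences. Every limit $V$ has the following properties:

- $V\ge0$ and $\Delta_1V\le F_0$, with equality where $V>0$;
- $V(j)-\frac12F_0(s_0+\nu\cdot j)_+^2$ is bounded.

By Lemma 5.1, the right side of (5.2) has the same properties.

Let $V_1,V_2$ be two such functions. By Lemma 3.1(1), both vanish on a half-space $\{\nu\cdot j\le-C\}$. The function $|V_1-V_2|$ is bounded and discretely subharmonic. The simple random walk on $\mathbb Z^d$ reaches the half-space almost surely, so optional stopping gives $V_1=V_2$. This proves (5.2).

Choose $L\geq2$ large. By Theorem 4.4, nodes near $x_0$ with $s\ge Lh$ satisfy $w_h>0$. By Theorem 4.4 and Lemma 3.1(1), $w_h$ vanishes at nodes near $x_0$ with $s\le-Lh$ and at their neighbors, so $\xi_h>0$ there. For $|s|\le Lh$, part 2 follows by contradiction from (5.2), which also gives $\xi_h(x_h)\to F_0(1-\mathcal LU(s_0))$.

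Increase $L$ so that $F_0|U(s)-s^2/2+\kappa|\le\varepsilon/3$ for $s\ge L$. By (5.2), for small $\rho$ and $h$,

$$|e_h+F_0\kappa|\le2\varepsilon/3\quad\text{at the nodes of }B_{2\rho}(x_0)\text{ with }Lh\le s\le(L+1)h .$$

At the nodes of $B_\rho(x_0)$ with $s>(L+1)h$ we have $|\Delta_he_h|=|g_h|\le C$, since $y$ is smooth on $\overline I$ near $x_0$.

A ball in $A$ touching $\partial A$ at $x_0$ provides a smooth barrier $b$. It satisfies $b(x_0)=0$, and on the rest of $\overline{I\cap B_{2\rho}(x_0)}$ it satisfies $b>0$ and $\Delta b\le-1$. The maximum principle gives

$$|e_h+F_0\kappa|\le2\varepsilon/3+C_\rho b$$

at the nodes of $B_\rho(x_0)$ with $s\ge Lh$. Part 1 follows on a smaller ball. ∎

### 5.3. Degenerate points

**Lemma 5.3.** *Let $x_0\in A_{\rm s}$ with $F(x_0)=0$. Let $\bar e$ be a weak-$*$ limit in $L^\infty(\Omega)$ of a subsequence of $(|e_h|)$. Then $\operatorname{ess\,sup}_{B_\rho(x_0)}\bar e\to0$ as $\rho\to0$.*

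*Proof.* Put $v_h=e_h-z_h+z_h(x_0)$. Let $b=C_0|x-x_0|^2$, where $\Delta_hb$ dominates the $O(1)$ term in (4.4). Fix $\varepsilon>0$. By Lemma 4.3 and (2.1), there is a ball $B$ about $x_0$ in which, for small $h$,

$$|v_h-e_h|\le\varepsilon,\qquad b\le\varepsilon,\qquad w\le\varepsilon h^2\ \text{ wherever }\bar\xi_h>0 .$$

Define at the nodes

$$u_h=(v_h+b-2\varepsilon)_++(-v_h+b-3\varepsilon)_+ .$$

Where the first summand is positive, $e_h>0$ and hence $\xi_h=0$. Where the second is positive, $e_h<-\varepsilon$, hence $w>\varepsilon h^2$ and $\bar\xi_h=0$.

By (4.4), both summands are discretely subharmonic in $B$, and $\Delta_hu_h\ge h^{-2}\bar\xi_h$ wherever $u_h>0$. Since $u_h$ is bounded, $u_h\bar\xi_h\le Ch^2\Delta_hu_h$. Summation by parts against $0\le\theta\in C_c^\infty(B)$ gives

$$h^d\sum\theta u_h\bar\xi_h\le Ch^2.$$

By Lemma 3.1(2), a subsequence of $(u_h)$ converges in $L^2_{\rm loc}(B)$ to a subharmonic function $u\ge0$ with $u\xi=0$ a.e. Take its upper semicontinuous representative. The set $\{u>0\}$ is finely open and $\xi$-null, so it misses $A_{\rm s}$. Thus $u(x_0)=0$, and $u(x)\to0$ as $x\to x_0$.

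Finally, $|e_h|\le u_h+4\varepsilon$ gives $\bar e\le u+4\varepsilon$ near $x_0$. As $\varepsilon$ was arbitrary, the lemma follows. ∎

## 6. The limit problem

The remaining results use the following condition.

**Assumption 6.1.**

(a) The set $A_0\setminus A_{\rm s}$ has capacity zero.

(b) The singular points and the regular points with rational normal meet $\partial D$ in a set of harmonic measure zero for $D$.

(c) The points of $W$ at which $D^2w$ has rank one and the normal is rational form a set of capacity zero.

Sets of capacity zero have harmonic measure zero. The function $F$ may vanish on $A$, and $W$ need not have positive distance from $A_0$. Corollary 8.2 gives sufficient conditions.

Define $\gamma=-F\kappa(\nu)$ at regular points and $\gamma=0$ on the rest of $\partial D$.

**Definition 6.2.** A function $e\in L^\infty(D)\cap H^1_{\rm loc}(D)$ solves the *limit problem* (LOP) if the following conditions hold.

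1. $e\ge0$ q.e. on $W$.
2. With $g$ from (3.2), $(\nabla e,\nabla v)\ge(g,v)$ for all compactly supported $v\in H^1(D)$ such that $e+v\ge0$ q.e. on $W$.
3. The essential limit of $e$ equals $\gamma$ at all points of $\partial D$ outside a set of harmonic measure zero.

If $W$ is a hypersurface, this is a Signorini problem on $W$. We use a local formulation because $g$ may be unbounded near irregular points of $\partial D$.

**Lemma 6.3.** *If $e^1,e^2$ solve (LOP) with sources $g^1\le g^2$, then $e^1\le e^2$. In particular, solutions are unique.*

*Proof.* Let $u=(e^1-e^2)_+$ and $v=\theta\min(u,\delta)$, where $\delta>0$ and $\theta\in C_c^\infty(D)$ with $0\le\theta\le1$. Test the inequality for $e^1$ with $-v$ and the inequality for $e^2$ with $v$. Adding them yields

$$\int\min(u,\delta)\,\nabla u\cdot\nabla\theta\le0.$$

Divide by $\delta$ and let $\delta\to0$. This shows that $u$ is subharmonic. It is bounded and tends to zero at the boundary outside a set of harmonic measure zero. Hence $u=0$, see [3, Sect. 6.5]. ∎

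Although $W$ may contain no node at all, the constraint on $W$ survives in the limit.

**Lemma 6.4.** *Let Assumption 6.1(c) hold, and let a subsequence of $(e_h)$ converge weakly to $e$ in $H^1_{\rm loc}(D)$. Then $e\ge0$ q.e. on $W$.*

*Proof.* Since $\nabla w=0$ on $W$, the points of $W$ where $D^2w$ has rank at least two lie locally in smooth manifolds of codimension two. They form a set of capacity zero. By (c) and a countable covering, it suffices to consider a point $x_0\in W$ where $D^2w(x_0)$ is zero, or has rank one with irrational normal. We show that for each $\varepsilon>0$ we have $e\ge-\varepsilon$ q.e. on $W$ near $x_0$.

For irrational $\nu$, the set $\nu\cdot\mathbb Z^d$ is dense in $\mathbb R$. In both cases there is therefore $L$ such that every translate of $\mathbb Z^d$ contains a vector $p$ with $|p|\le L$ and $p^TD^2w(x_0)p\le\varepsilon$. Taylor expansion at points of $W$ now gives a ball $B$ about $x_0$, with $\overline B\subset D$, such that for small $h$:

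$$\text{every point of }W\cap B\text{ lies within distance }Lh\text{ of a node with }w\le\varepsilon h^2.\tag{6.1}$$

Let $0\le\theta\in C_c^\infty(D)$ equal $1$ on $B$, and put $u_h=L_h(\theta(-e_h-\varepsilon)_+)$. By (3.1), $u_h$ vanishes at the nodes in (6.1). By Lemma 3.1(3), it converges weakly to $u=\theta(-e-\varepsilon)_+$.

Define $\tilde u_h$ at each node as the minimum of $u_h$ over the nodes within distance $(L+\sqrt d)h$. Then $\tilde u_h=0$ on $W\cap B$. Comparing differences along grid edges gives

$$\|\nabla\tilde u_h\|_{L^2}+h^{-1}\|\tilde u_h-u_h\|_{L^2}\le C_L\|\nabla u_h\|_{L^2}.$$

Hence $\tilde u_h\rightharpoonup u$. The functions vanishing q.e. on $W\cap B$ form a closed subspace, so $u=0$ q.e. on $W\cap B$. ∎

**Theorem 6.5.** *Under Assumptions 2.1 and 6.1, (LOP) has a unique solution $e$. Extend it by zero to $A_0$. Then $e_h\to e$ strongly in $H^1_{\rm loc}(D)$, in $L^p(\Omega)$ for $p<\infty$, and locally uniformly in $I$.*

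*Proof.* Apply Lemma 3.1(2) to $C-e_h$. This gives a subsequence converging weakly in $H^1_{\rm loc}(D)$ to a bounded function $e$. By Lemma 6.4, $e\ge0$ q.e. on $W$.

Let $\theta\in C_c^\infty(D)$ with $0\le\theta\le1$, and let $\varphi$ be smooth and positive on $W\cap\operatorname{supp}\theta$. For small $h$ we have $\varphi\ge-h^{-2}w$ on $\operatorname{supp}\theta$. Hence $v_h=L_h(\theta(\varphi-e_h))$ satisfies $y_h+h^2v_h\in K_h$, and (3.1) gives

$$(\nabla e_h,\nabla v_h)\ge h^d\sum g_hv_h.$$

By Lemma 3.1(3),

$$\limsup_{h\to0}\int\theta|\nabla e_h|^2\le\int\theta\,\nabla e\cdot\nabla\varphi+(\varphi-e)\nabla e\cdot\nabla\theta-g\,\theta(\varphi-e).\tag{6.2}$$

This extends to every $\varphi\in H^1_{\rm loc}(D)$ with $\varphi\ge0$ q.e. on $W$. Indeed, after a cutoff, the negative part of $\varphi$ lies in $H_0^1(I)$ and can be approximated from $C_c^\infty(I)$, see [16, Thm. 4.5]. We mollify the positive part and add a small positive constant.

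The choice $\varphi=e$ in (6.2) gives strong convergence in $H^1_{\rm loc}(D)$. The choice $\varphi=e+v$, with $\theta=1$ near $\operatorname{supp}v$, gives condition 2 of Definition 6.2.

We turn to the boundary values. Near $\partial\Omega$, the functions $e_h$ and $\Delta_he_h$ are bounded, and $e_h=0$ on $\partial\Omega$. Exterior ball barriers give the limit $0$ there. By Assumption 6.1(a),(b), outside a set of harmonic measure zero, every other point of $\partial D$ is of one of two types:

- a regular point with irrational normal, where Lemma 5.2 applies;
- a point of $A_{\rm s}$ with $F=0$, where Lemma 5.3 applies.

Thus $e$ solves (LOP). By Lemma 6.3, the whole sequence converges.

On compact subsets of $I$, both $e_h$ and $\Delta_he_h$ are bounded. The discrete interior gradient estimate then gives uniform convergence.

It remains to treat $A_0$. Almost every point of $A_0$ either lies in $A_{\rm s}\cap\{F=0\}$, or is an interior point of $A$ with $F>0$. Near points of the second kind, $e_h=0$ for small $h$ by Theorem 4.4 and Lemma 3.1(1). Together with Lemma 5.3, this shows that every weak-$*$ limit of $(|e_h|)$ vanishes a.e. on $A_0$. Convergence in $L^p(\Omega)$ follows from boundedness. ∎

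## 7. Convergence of the discrete adjoint spaces

Assumption 6.1 holds in this section. The distribution $\mu=-\Delta e-g$ is a nonnegative measure on $D$ that belongs locally to $H^{-1}$. Let $\Lambda_{\rm s}$ be its fine support, and put

$$\Lambda=\{x\in W\mid e(x)=0\}.$$

By complementarity, $\Lambda_{\rm s}\subseteq\Lambda$ q.e. We call (LOP) *strictly complementary* if $\Lambda_{\rm s}=\Lambda$ q.e.

**Lemma 7.1.**

1. *If $v_h\in X_h$ and $v_h\rightharpoonup v$ in $H_0^1(\Omega)$ along a subsequence, then $v\in H_0^1(D\setminus\Lambda_{\rm s})$.*
2. *Every $v\in H_0^1(D\setminus\Lambda)$ is the strong limit of a sequence $v_h\in X_h$.*

*Proof.* 1. We have $\xi_h|v_h|=0$ at every interior node. For $0\le\theta\in C_c^\infty(D)$ this gives

$$(\nabla y_h,\nabla L_h|v_h|)=(\zeta+th^2,L_h|v_h|),\qquad(\nabla e_h,\nabla L_h(\theta|v_h|))=h^d\sum g_h\theta|v_h| .$$

The functions $y_h$ converge strongly, and the functions $e_h$ converge strongly near $\operatorname{supp}\theta$. By Lemma 3.1(3), we obtain $\int|v|\,\xi\,\mathrm dx=0$ and $\int\theta|v|\,\mathrm d\mu=0$. Thus $v=0$ q.e. on $A_{\rm s}\cup\Lambda_{\rm s}$. Assumption 6.1(a) gives the claim.

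2. The strong limits of sequences from $X_h$ form a closed subspace $X$. Fix $0\le\theta\in C_c^\infty(D)$ and $M>0$, and set

$$\chi=\theta(e+Mw)_+,\qquad\chi_h=L_h\big(\theta(e_h+Mw)_+\big).$$

Then $\chi_h\to\chi$ in $H_0^1(\Omega)$. At a node with $w_h=0$ we have $e_h=-h^{-2}w$. So $\chi_h$ vanishes there once $h^{-2}\ge M$.

Suppose $v\in H_0^1(\Omega)$ and $0\le v\le C\chi$. Choose $\tilde v_h\in\mathbb V_h^0$ with $\tilde v_h\to v$. By Lemma 3.1(3), the functions $L_h\min((\tilde v_h)_+,C\chi_h)\in X_h$ converge to $v$. Hence $v\in X$.

Now let $0\le v\in H_0^1(\{\chi>0\})$. By [22], the tangent cone of $H_0^1(\Omega)_+$ at $\chi$ consists of the functions that are nonnegative q.e. on $\{\chi=0\}$. It contains $-v$. So $v$ is a limit of functions $v_k\le C_k\chi$, and also of their positive parts. Thus $H_0^1(\{\chi>0\})\subseteq X$.

As $M\to\infty$ and $\{\theta>0\}$ exhausts $D$, the sets $\{\chi>0\}$ increase to $D\setminus\Lambda$ q.e. The union of the corresponding spaces is dense in $H_0^1(D\setminus\Lambda)$ by [17, Thm. 2.10, Lem. 2.4]. ∎

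The next two lemmas show that the gap between the two spaces is exceptional.

**Lemma 7.2.** *If $t<t'$, then $\Lambda(t')\subseteq\Lambda_{\rm s}(t)$ q.e. Consequently, (LOP) is strictly complementary for all but countably many $t$.*

*Proof.* By Lemma 6.3, $u=e_{t'}-e_t\ge0$. Let $D'$ be open with $\overline{D'}\subset D$, and put $O=D'\setminus\Lambda_{\rm s}(t)$. Let $z\in H_0^1(O)$ solve $-\Delta z=t'-t$ in $O$. Then $z>0$ q.e. in $O$.

The function $v=(z-u)_+$ belongs to $H_0^1(O)$ and vanishes $\mu_t$-a.e. Since $-\Delta u=t'-t+\mu_{t'}-\mu_t$, we obtain

$$\|\nabla v\|_{L^2}^2=-\int v\,\mathrm d\mu_{t'}\le0 .$$

Thus $e_{t'}\ge e_t+z>0$ q.e. on $W\cap O$. Exhausting $D$ proves the inclusion.

It follows that the orthogonal complements of $H_0^1(D\setminus\Lambda(t))$ in $H_0^1(D\setminus\Lambda_{\rm s}(t))$ are mutually orthogonal for different $t$. By separability, at most countably many are nontrivial. ∎

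The following argument goes back to Lewy [21].

**Lemma 7.3.** *Let $d=2$, and let $\Gamma\subseteq W$ be a closed analytic curve that is relatively open in $W$. Suppose $g$ is analytic near $\Gamma$. Then $\Lambda\cap\Gamma=\Lambda_{\rm s}\cap\Gamma$ q.e., unless*

$$e=0\text{ on }\Gamma\quad\text{and}\quad\mu(\Gamma)=0.\tag{7.1}$$

*Proof.* Near a point of $\Gamma$, subtract from $e$ an analytic solution of $-\Delta P=g$ that vanishes on $\Gamma$. Map $\Gamma$ conformally to the real axis, and let $v$ be the even part of the resulting function. Then $v$ solves the thin obstacle problem with zero source and zero obstacle. Its trace and multiplier correspond to $e|_\Gamma$ and $\mu$.

The function $v$ is of class $C^1$ up to the axis from above [26, Ch. 9], and $\partial_1v\,\partial_2v=0$ on the axis. Hence $Q=(\partial_1v-i\partial_2v)^2$ is real there and extends holomorphically by reflection.

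By the identity theorem, the set of points of $\Gamma$ near which both $e|_\Gamma$ and $\mu$ vanish is open and closed. If (7.1) fails, this set is empty. Then $Q\not\equiv0$ near each contact point, so its zeros are isolated.

At a contact point with $Q\ne0$ we have $\partial_1v=0$ and $\partial_2v\ne0$. So $\mu$ has positive density on an arc around this point, and the arc lies q.e. in $\Lambda_{\rm s}$. ∎

## 8. Main result

**Theorem 8.1.** *Let $\Omega=(0,1)^d$, $d\ge2$, and let Assumption 2.1 hold. Let $y_h$ solve (DOP) on the uniform meshes of section 3.*

1. *We have $\|y-y_h\|_{L^\infty(\Omega)}\le Ch^2$.*
2. *Suppose that Assumption 6.1 holds. Let $e$ be the unique solution of (LOP), extended by zero. Then*
$$y_h=L_hy+h^2e+o(h^2)$$
*in $L^p(\Omega)$ for $p<\infty$, in $H^1_{\rm loc}(D)$, and locally uniformly in $I$.*
3. *Suppose in addition that (LOP) is strictly complementary, which holds for all but countably many $t$. Then, for every choice of the sets $N_h$, the solutions of (3.3) satisfy*
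$$q_h\to q_{\Omega\setminus(A_{\rm s}\cup\Lambda)}\quad\text{strongly in }H_0^1(\Omega).$$
*The discrete subgradients converge strongly to the corresponding Clarke subgradient of $\hat J$ at $\zeta$.*

*Proof.* Parts 1 and 2 are Theorems 4.4 and 6.5. Under strict complementarity, Lemma 7.1 says that $X_h\to H_0^1(D\setminus\Lambda)$ in the sense of Mosco. The orthogonal projections onto these spaces therefore converge strongly. The right-hand sides of (3.3) converge in $H^{-1}(\Omega)$, and $D=\Omega\setminus A_{\rm s}$ q.e. Part 3 now follows from Theorem 2.3 and Lemma 7.2. ∎

Part 2 justifies Richardson extrapolation: on compact subsets of $I$, we have $\frac13(4y_{h/2}-y_h)-y=o(h^2)$ at the coarse nodes.

For analytic, nondegenerate data the hypotheses simplify.

**Corollary 8.2.** *Let Assumption 2.1 hold, let $\psi$ and $\zeta$ be analytic near $A$, and let $F>0$ on $A$.*

1. *If $A_0$ is empty or is the closure of an open set with Lipschitz boundary, then Assumption 6.1 holds.*
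2. *Let $d=2$, and suppose $\partial A$ contains no line segment with rational normal. Then Assumption 6.1 holds. For each $t$, in particular $t=0$, the conclusion of Theorem 8.1(3) holds unless (7.1) occurs on a closed curve in $W$.*

*Proof.* A fine neighborhood of a point has Lebesgue density one there. Hence interior points of $A$ and regular points belong to $A_{\rm s}$.

1. All points of $\partial A_0$ are regular, which gives (a). Moreover, $\partial A_0$ is a compact analytic hypersurface, $W$ is compact, and $w$ is analytic near $W$.

Fix a unit vector $\nu$. The points of $\partial A_0\cup W$ with normal $\pm\nu$ form a compact analytic set. If it had dimension $d-1$, it would contain an open piece of a hyperplane orthogonal to $\nu$. By analyticity and compactness, $A$ would then contain the whole hyperplane, which is impossible. So this set has dimension at most $d-2$ and capacity zero. There are only countably many rational $\nu$, and (b) and (c) follow.

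2. By Sakai's theorem [29], each singular point is either isolated in the singular set or has a neighborhood in which $A$ is an analytic arc. So the singular set consists of finitely many points and finitely many closed analytic curves, and these curves are relatively open in $A$.

By hypothesis, neither these curves nor the analytic arcs of regular points are straight with rational normal. Hence only countably many points have a rational normal, and Assumption 6.1 follows. Lemma 7.3 gives the last assertion. ∎

## 9. Examples

In both examples, $d=2$, $t=0$ and $J(y,u)=\int_\Omega y$. We prescribe $y$ and $w\ge0$ and set $\zeta=-\Delta y$ and $\psi=y-w$. Then $\xi=0$, $D=\Omega$ and $W=\{w=0\}$. The two standard subgradients, which belong to $\Omega\setminus A_{\rm s}$ and to $I$, are $q_\Omega$ and $q_{\Omega\setminus W}$. Formula (3.2) becomes

$$g=-\tfrac1{12}\,\partial_1\partial_2(\partial_1+\partial_2)^2y .$$

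**Example 9.1 (a third subgradient).** Let $c=(\frac12,\frac12)$ and $0<\rho<\frac12$. Take

$$y=x_1(1-x_1)(1-2x_1)\,x_2(1-x_2),\qquad w=(|x-c|^2-\rho^2)^2 .$$

As in the test problem of [28], the weakly active set is a circle. On it, $F=8\rho^2>0$. We find $g=4(x_1-\frac12)+2(x_2-\frac12)$.

Let $e^0\in H_0^1(\Omega)$ solve $-\Delta e^0=g$. Apply odd symmetry and the maximum principle to each summand of $g$. This shows that $e^0$ is positive at $c+(\rho,0)$ and negative at $c-(\rho,0)$.

Since $e\ge e^0$, the set $\Lambda$ misses an arc of $W$. Since $e^0$ violates the constraint, $\mu\ne0$, and $\Lambda$ has positive capacity. By Corollary 8.2(2), $q_h\to q_{\Omega\setminus\Lambda}$ in $H_0^1(\Omega)$. For our choice of $J$, each $q_O$ is positive q.e. in $O$. The limit therefore differs from both $q_\Omega$ and $q_{\Omega\setminus W}$.

**Example 9.2 (a rational normal).** Let $\varphi\ge0$ be smooth and vanish exactly on $[\frac14,\frac34]$. Take

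$$y=x_1(1-x_1)\,x_2(1-x_2),\qquad w=(x_2-\tfrac12)^2+\varphi(x_1).$$

Then $W$ is a horizontal segment on which $F=2$. Only part (c) of Assumption 6.1 fails. Here $g_h=g=-\frac23$.

For odd $n$, we have $w\ge h^2/4$ at all nodes. By the maximum principle, the unconstrained finite element solution has rescaled error at least $-\frac13x_1(1-x_1)\ge-\frac1{12}$. It therefore solves (DOP) without contact, and $q_h\to q_\Omega$.

For even $n$, every point of $W$ lies within distance $h$ of a node in $W$. Thus (6.1) holds. Since (c) was used only to obtain (6.1), sections 6 and 7 apply along this subsequence. For $t=\frac13$ the source is still negative, so $e\le0$ by Lemma 6.3, and $\Lambda(\frac13)=W$. Lemma 7.2 gives $\Lambda_{\rm s}(0)=W$ q.e. Hence $q_h\to q_{\Omega\setminus W}$.

The discrete subgradients thus have two different accumulation points. Assumption 6.1(c) cannot be omitted.

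## Conclusion

For smooth, compatible data on uniform meshes of a cube, the finite element error of the obstacle problem is $O(h^2)$ whatever the shape of the free boundary. Under Assumption 6.1, its leading term solves a second obstacle problem with explicit data. When that problem is strictly complementary, its contact set determines which Clarke subgradient the discretization computes.

The proofs use the translation invariance of the mesh and do not cover unstructured triangulations. We do not know whether parts (a) and (b) of Assumption 6.1 can be weakened. If the limit problem is not strictly complementary, Lemma 7.1 only encloses the possible limits, and their identification remains open.
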